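# Inference on Winners from Large and Infinite Choice Sets

Claude

*Autonomous unpublished manuscript*

Andrews, Kitagawa, and McCloskey (2024, henceforth AKM) prove uniform asymptotic validity of their conditional and hybrid procedures in Propositions 10 and 12 of their online appendix. They require a fixed, finite set $\Theta$ of candidates, no two of which are almost perfectly correlated, and leave larger choice sets open. This paper extends their theorem to infinite and to growing choice sets. The main result covers empirical welfare maximization with bounded outcomes over a Vapnik–Chervonenkis (VC) class of treatment rules. The original procedure can fail there, but a vanishing slack in its truncation bounds yields root-$n$ inference that is valid conditional on the exact rule selected. For separated candidates with bounded scores no slack is needed, and validity holds whenever $\log|\Theta|=o(\sqrt n)$, which cannot be improved. Section A describes the setting and procedures. Section B discusses earlier work and states the results. Section C states the auxiliary lemmas, Section D proves them, and Section E proves the results of Section B.

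## A Setting and Plug-In Procedures

We observe a sample $\mathbf W=(W_1,\dots,W_n)$ of independent draws from $P\in\mathcal P_n$. The choice set $\Theta$ is finite or countable, with a fixed enumeration. Each candidate $\theta$ has a selection score $x_\theta(w)$ and a target score $y_\theta(w)$. The choice set and scores may change with $n$. For $\mathbb P_n$ the empirical distribution and $Pf=\int f\,dP$, let
$$X_n(\theta)=\sqrt n\,\mathbb P_nx_\theta,\qquad Y_n(\theta)=\sqrt n\,\mathbb P_ny_\theta,\qquad \mu_{Y,n}(\theta)=\sqrt n\,Py_\theta .$$
The winner $\hat\theta$ is the first maximizer of $X_n$ in the enumeration, and the target is $\mu_{Y,n}(\hat\theta)$. We suppose that a maximizer exists in every sample. This is automatic for finite $\Theta$ and for the classes in Section B.1.

**Assumption 1**
*There is a finite $\lambda$ such that $|x_\theta|\le1$, $|y_\theta|\le 1$ and $\mathrm{Var}_P(y_\theta)\ge1/\lambda$ for all $n$, $\theta\in\Theta$ and $P\in\mathcal P_n$.*

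Any other fixed bound on the scores can be absorbed by rescaling.

**Conditional Procedures** Let $\widehat\Sigma$ be the sample covariance of the scores, with divisor $n$. Set $\hat\sigma^2=\widehat\Sigma_Y(\hat\theta)$ and
$$\Delta(\theta)=X_n(\hat\theta)-X_n(\theta),\qquad b(\theta)=\big(\widehat\Sigma_{XY}(\hat\theta,\hat\theta)-\widehat\Sigma_{XY}(\theta,\hat\theta)\big)/\hat\sigma .$$
Under Assumption 1, $|b(\theta)|\le 2$. For a slack $\eta_n\ge0$, define
$$I=[-a,c]=\{t:\Delta(\theta)+\eta_n+t\,b(\theta)\ge0\text{ for all }\theta\ne\hat\theta\}.\tag{1}$$
Thus $1/a=\sup b_+/(\Delta+\eta_n)$ and $1/c=\sup b_-/(\Delta+\eta_n)$, and either endpoint may be infinite. For $\Phi$ the standard normal distribution function, let
$$T(\mu)=\frac{Y_n(\hat\theta)-\mu}{\hat\sigma},\qquad F(T,a,c)=\frac{\Phi(T)-\Phi(T-a)}{\Phi(T+c)-\Phi(T-a)}.$$
The function $F$ increases in $T$ and $a$ and decreases in $c$. The estimator $\hat\mu_\alpha$ solves $F(T(\mu),a,c)=1-\alpha$, and the equal-tailed interval is $[\hat\mu_{\alpha/2},\hat\mu_{1-\alpha/2}]$. If $\hat\sigma=0$ or $a\wedge c=0$, the estimators may be defined arbitrarily.

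**Hybrid Procedures** For a critical value $q>0$, the projection interval is $CI_P=\{\mu:|T(\mu)|\le q\}$. AKM use the $1-\beta$ quantile $\hat q$ of $\sup_\theta|\xi(\theta)|/\widehat\Sigma_Y(\theta)^{1/2}$, where $\xi$ is centered Gaussian with covariance $\widehat\Sigma_Y$. We also allow nonrandom $q=q_n$. The hybrid estimator $\hat\mu^H_\alpha\in CI_P$ solves
$$F\big(T(\mu),\ a\wedge(q+T(\mu)),\ c\wedge(q-T(\mu))\big)=1-\alpha .$$
The hybrid interval is $[\hat\mu^H_{\alpha'},\hat\mu^H_{1-\alpha'}]$ for $\alpha'=(\alpha-\beta)/(2-2\beta)$. With $\eta_n=0$ and $q=\hat q$, these are exactly AKM's plug-in procedures.

**Validity Criteria** AKM bound the conditional error for each candidate, weighted by the probability that it wins. When $\Theta$ is large, all these probabilities may vanish, and such a bound has no content. We therefore sum over candidates and prove
$$\lim_{n\to\infty}\sup_{P\in\mathcal P_n}\sum_{\theta\in\Theta}\sup_{\alpha\in(0,1)}\Big|Pr\{\hat\mu_\alpha\ge\mu_{Y,n}(\hat\theta)\mid\hat\theta=\theta\}-\alpha\Big|\,Pr\{\hat\theta=\theta\}=0.\tag{2}$$
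This implies limiting coverage $1-\alpha$ conditional on $\hat\theta\in B_n$, for arbitrary sets $B_n\subseteq\Theta$ whose probability stays away from zero.

For $H_\theta=\{\hat\theta=\theta,\ \mu_{Y,n}(\hat\theta)\in CI_P\}$, the hybrid criterion is
$$\lim_{n\to\infty}\sup_{P\in\mathcal P_n}\sum_{\theta\in\Theta}\sup_{\alpha\in(0,1)}\Big|Pr\{\hat\mu^H_\alpha\ge\mu_{Y,n}(\hat\theta)\mid H_\theta\}-\alpha\Big|\,Pr\{H_\theta\}=0.\tag{3}$$
Under (3), the hybrid interval has coverage $\frac{1-\alpha}{1-\beta}Pr\{\mu_{Y,n}(\hat\theta)\in CI_P\}+o(1)$, uniformly in $P$. It thus has asymptotic level $1-\alpha$ whenever $CI_P$ has asymptotic level $1-\beta$. The coverage of $CI_P$ is a separate and well-studied question (see Chernozhukov, Chetverikov, and Kato, 2016).

## B Uniform Asymptotic Validity

The truncated normal pivot is due to Lee et al. (2016). Besides AKM, the closest asymptotic results are those of Tibshirani et al. (2018) and Tian and Taylor (2017). The former prove uniformity in fixed dimension and give a high-dimensional counterexample. The latter allow growing dimension in regressions with independent errors, averaging over finitely many affine selection events.

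Bakshi et al. (2026) obtain conditional validity for finitely many candidates, even for rare winners, but randomize the choice of winner. Zrnic and Fithian (2025) and Shi and Barber (2026) treat many candidates with unconditional guarantees. Taylor, Loftus, and Tibshirani (2016) derive a different pivot for the maximum of a smooth Gaussian process. We know of no earlier result that gives conditional validity after exact maximization of empirical welfare over an infinite class of rules.

The proofs of Propositions 1 and 2 use no Gaussian approximation to $X_n$. We delete about $\sqrt n$ observations, with probabilities tilted by the winner's target score. This moves the estimates along the line used in (1), and it changes the law of the sample by an explicit likelihood ratio. Comparing the two effects forces the truncated normal distribution. The deletions occur only in the proofs.

### B.1 Infinite Classes of Treatment Rules

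**Assumption 2**
*(i) $x_\theta(w)=x(w,d_\theta(w))$ and $y_\theta(w)=y(w,d_\theta(w))$, where $|x|,|y|\le 1$ and the functions $d_\theta$ are $\{0,1\}$-valued with VC dimension at most a fixed $V$.*

*(ii) For $r(w)=x(w,1)-x(w,0)$, $\ \lim_{z\downarrow0}\sup_n\sup_{P\in\mathcal P_n}P\{0<|r|<z\}=0$.*

Part (i) covers the inverse-propensity-weighted welfare criterion of Kitagawa and Tetenov (2018), as well as classification accuracy and maximum score criteria. Part (ii) holds for any single $P$ and fixed score. It holds uniformly if $r$ takes values in a fixed finite set or has a uniformly bounded density apart from an atom at zero. Candidates may be arbitrarily highly correlated, and the optimal rule need not be unique.

**Proposition 1**
*Let Assumptions 1 and 2 hold, with $\eta_n\to0$ and $n^{1/4}\eta_n/\log n\to\infty$.*

1. *(2) holds, and (3) holds for $\hat q$ and for any nonrandom critical value.*
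2. *For each $\alpha$, $\hat\mu_\alpha-Y_n(\hat\theta)$ is bounded in probability as $n\to\infty$, uniformly over $\mathcal P_n$.*
3. *Suppose that $P$, $\Theta$ and the scores are fixed, and that the $L^2(P)$ diameter of $\{x_\theta:Px_\theta\ge\sup_{\theta'}Px_{\theta'}-z\}$ tends to zero as $z\downarrow0$. Then $\hat\mu_\alpha-Y_n(\hat\theta)-\hat\sigma\Phi^{-1}(\alpha)\to_p0$.*

By part 2, intervals for the unscaled target $Py_{\hat\theta}$ have length $O_p(n^{-1/2})$. By part 3, they agree asymptotically with conventional intervals when the optimum is identified. Checking whether $t\in I$ requires one reweighted welfare maximization.

### B.2 Growing Choice Sets

For the procedure without slack, we first give a condition on the observed gaps alone.

**Assumption 3**
*For every $\delta>0$, uniformly over $P\in\mathcal P_n$,*
$$\sum_{\theta\ne\hat\theta:\ \Delta(\theta)\le1/\delta}\exp\{-\delta n^{1/4}(\Delta(\theta)+\eta_n)\}\to_p0,$$
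*where competitors with the same vector $(x_\theta(W_i))_{i\le n}$ are counted once.*

Candidates that trail by a diverging amount do not enter this condition, so it places no bound on $|\Theta|$.

**Proposition 2**
*Under Assumptions 1 and 3 with $\eta_n=0$, (2) holds, and (3) holds for any nonrandom critical value.*

The next condition is implied by AKM's Assumption 8. It allows singular covariance matrices and leaves the means unrestricted.

**Assumption 4**
*$\Theta$ is finite, and $\mathrm{Var}_P(x_\theta-x_{\theta'})\ge1/\lambda$ for all $n$, $\theta\neq\theta'$ and $P\in\mathcal P_n$.*

**Corollary 1**
*Let Assumptions 1 and 4 hold with $\eta_n=0$. If $\log|\Theta|=o(\sqrt n)$, then (2) holds, and (3) holds for any nonrandom critical value. If $\log|\Theta|=o(n^{1/4})$, then (3) also holds for $\hat q$.*

### B.3 General Estimators

The results above concern means of bounded, independent observations. Dependent data and other estimators can be handled when a Gaussian approximation is available at a suitable rate. Write $\ell=1+\log|\Theta|$.

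**Proposition 3**
*Let $\Theta$ be finite and $\eta_n=0$, and let $(X_n,Y_n,\widehat\Sigma)$ be arbitrary statistics. Suppose they can be coupled with a Gaussian vector $(X^*,Y^*)$, with covariance $\Sigma$ and $E[Y^*]=\mu_{Y,n}$, so that uniformly over $\mathcal P_n$:*

1. *all variances lie in $[1/\lambda,\lambda]$, and $\mathrm{Var}(X^*(\theta)-X^*(\theta'))\ge1/\lambda$ for $\theta\ne\theta'$;*
2. *$\|(X_n,Y_n)-(X^*,Y^*)\|_\infty=o_p(\ell^{-1/2})$, and the largest entry of $|\widehat\Sigma-\Sigma|$ is $o_p(\ell^{-1})$.*

*Then (2) holds. So does (3), if $q-q_n(P)=o_p(\ell^{-1/2})$ uniformly for some constants $q_n(P)>0$.*

For fixed $\Theta$, AKM's Assumptions 6–8 imply these conditions, by Strassen's coupling theorem and continuity of the Gaussian critical value in $\Sigma$. Their theorem is therefore a special case.

### B.4 Limits to Validity

The last result concerns the roles of the slack, of the structure in Assumption 2(i), and of the rate in Corollary 1.

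**Proposition 4**

1. *There is a class of threshold rules satisfying Assumptions 1 and 2, with $x_\theta=y_\theta$, such that for $\eta_n=0$ and every $n\ge2$, the equal-tailed test rejects every value of $\mu$ with probability at least $1/4$.*
2. *Let $W$ be uniform on the unit circle, let $\Theta$ be the whole circle, and let $x_\theta(w)=y_\theta(w)=\theta'w$. For $\eta_n$ as in Proposition 1,*
$$Pr\{\hat\mu_\alpha\ge\mu_{Y,n}(\hat\theta)\}\to\exp\{-\Phi^{-1}(1-\alpha/2)^2/2\}>\alpha.$$
3. *For every $\kappa>0$ there are independent candidates satisfying Assumptions 1 and 4, with $|\Theta|=\lceil e^{\kappa\sqrt n}\rceil$, such that for $\eta_n=0$,*
$$Pr\{\hat\mu_\alpha\ge\mu_{Y,n}(\hat\theta)\}\to\Phi(\Phi^{-1}(\alpha)-\kappa).$$

Like AKM's asymptotic results, ours give no guarantee conditional on a set of winners whose total probability vanishes. We also make no optimality claim for infinite $\Theta$.

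## C Auxiliary Lemmas

It suffices to prove each uniform statement along an arbitrary sequence $P=P_n\in\mathcal P_n$, which we now fix. Constants $C$ do not depend on $n$ or $P$.

**Truncated Normal States** Let $T=T(\mu_{Y,n}(\hat\theta))$, and call $Z=(T,a,c,q)$ the state of the sample. A sample $\mathbf w$ of any size has a winner $\hat\theta(\mathbf w)$ and a state $Z(\mathbf w)$, computed from its own size with the same scores and slack. A nonrandom critical value is also kept fixed. In degenerate cases we set $Z=(0,\infty,\infty,1)$.

Write $F(Z)=F(T,a,c)$ and $Z\oplus t=(T+t,a+t,c-t,q)$, and let
$$M(Z)=\int_{-a}^ce^{-Tt-t^2/2}dt,\qquad f_Z(t)=\frac{e^{-Tt-t^2/2}}{M(Z)}1\{-a\le t\le c\}.$$
If $\tau$ has density $f_Z$, then $T+\tau$ is standard normal truncated to $[T-a,T+c]$. For $0<s\le1$, define the metric
$$d_s(Z,Z')=\frac{|T-T'|+|q-q'|}{s}+\left|\log\frac{1+1/a}{1+1/a'}\right|+\left|\log\frac{1+1/c}{1+1/c'}\right|.$$

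**Lemma 1**
*Let $\mathcal Z_K=\{Z:T(a\wedge1)\le K,\ -T(c\wedge1)\le K\}$.*

*(a) $F$ is uniformly continuous with respect to $d_1$.*

*(b) $M(Z')/M(Z)\to1$ as $d_1(Z,Z')\to0$, uniformly over $Z\in\mathcal Z_K$.*

*(c) The mass of $f_Z$ outside $(1-\delta)I\cap[-1/\delta,1/\delta]$ tends to zero as $\delta\to0$, uniformly over $Z\in\mathcal Z_K$.*

*(d) $\sup_tf_Z(t)\le C(1+|T|+1/a)$.*

**Lemma 2**
*Suppose that $|T|+1/a+1/c=O_p(1/s_n)$ for some $s_n\in(0,1]$. Suppose also that $(\hat\theta,Z)$ can be coupled with $(\theta^*,Z^*)$ so that:*

1. *$Pr\{\hat\theta=\theta^*\}\to1$ and $d_{s_n}(Z,Z^*)\to_p0$;*
2. *given $(\theta^*,T^*-a^*,T^*+c^*,q^*)$, $T^*$ is standard normal truncated to $[T^*-a^*,T^*+c^*]$.*

*Then the sums in (2) and (3) tend to zero.*

**Tilted Deletion** Let $0<\varepsilon\le1/4$, and let the functions $h_\theta$ satisfy $Ph_\theta=0$ and $|h_\theta|\le\varepsilon$. Given $\mathbf W$, delete observation $i$ independently with probability
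$$p_i=1-(1-\varepsilon)\big(1+h_{\hat\theta}(W_i)\big)\in(0,2\varepsilon].$$
Call the remaining sample $\mathbf W^h$, and write $\mathbf W^0$ when $h=0$. Let $\Lambda(\mathbf w)=\prod_i(1+h_{\hat\theta(\mathbf w)}(w_i))$.

**Lemma 3**
*For every measurable $G\ge0$,*
$$E\big[G(\mathbf W^h)1\{\hat\theta(\mathbf W^h)=\hat\theta\}\big]\le E\big[G(\mathbf W^0)\Lambda(\mathbf W^0)\big].$$

Let $\zeta_\theta=y_\theta-Py_\theta$ and $\sigma_\theta^2=P\zeta_\theta^2$, and omit the subscript when $\theta=\hat\theta$. Our main choice of tilt, for a fixed $L$ and $|t|\le L$, is
$$h_\theta=\frac{t\,\zeta_\theta}{\sigma_\theta\sqrt n},\qquad \varepsilon=2L\sqrt{\lambda/n}.$$
For this choice we write $\mathbf W^t$ and $\Lambda_t$. We will verify the condition
$$|\mathbb P_n\zeta|+|\hat\sigma^2-\sigma^2|=o_p(n^{-1/4}).\tag{4}$$

**Lemma 4**
*Let Assumptions 1 and 3 and (4) hold. Let $t\in[-L,L]$ be chosen before the deletions, possibly at random and as a function of $\mathbf W$. Use primes for the statistics of $\mathbf W^t$, computed with $\hat\theta$ in the role of winner. Then:*

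*(a) $\displaystyle\sup_{\theta\ne\hat\theta}\frac{|\Delta'(\theta)-\Delta(\theta)-tb(\theta)|+|b'(\theta)-b(\theta)|}{\Delta(\theta)+\eta_n}\to_p0$.*

*(b) $T'=T+t+O_p(n^{-1/4})$.*

*(c) On the event $\{\hat\theta(\mathbf W^t)=\hat\theta\}$, $\ \log\Lambda_t(\mathbf W^t)=tT+t^2/2+o_p(1)$.*

*(d) Suppose that $1/\inf_\theta\widehat\Sigma_Y(\theta)=O_p(1)$ and that there are at most $N_n$ distinct vectors $(y_\theta(W_i))_{i\le n}$. Then $\hat q'-\hat q=O_p\big(n^{-1/4}\sqrt{\log(nN_n)}\big)$.*

**Lemma 5**
*Let Assumptions 1 and 3 and (4) hold, and let $\tau$ have density $f_Z$ given $\mathbf W$. Suppose that:*

1. *$T(a\wedge1)$ and $-T(c\wedge1)$ are bounded above in probability;*
2. *for all $L>0$ and $\delta\in(0,1)$, $\ Pr\{\hat\theta(\mathbf W^0)\ne\hat\theta\}\to0$ and*
$$Pr\{|\tau|\le L,\ \tau\in(1-\delta)I,\ \hat\theta(\mathbf W^\tau)\ne\hat\theta\}\to0;$$
3. *for some $s_n\le1$ with $n^{1/4}s_n\to\infty$, we have $|T|+1/a+1/c=O_p(1/s_n)$, and $q'-q=o_p(s_n)$ in the setting of Lemma 4.*

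*Then the sums in (2) and (3) tend to zero.*

**Gaps Between Separated Candidates** The next lemma adapts the integration by parts identity for Gibbs measures used in spin glass theory (see Chatterjee, 2014). Belloni, Fang, and Shen (2024) give related Gaussian anti-concentration bounds.

**Lemma 6**
*Let $S_u=\sum_{\theta\ne\hat\theta}e^{-u\Delta(\theta)}$. Under Assumptions 1 and 4, for $0<u\le\sqrt n$,*
$$E[S_u/(1+S_u)]\le C\sqrt\ell/u.$$
*Hence $1/\min_{\theta\ne\hat\theta}\Delta(\theta)=O_p(\sqrt\ell)$ if $\ell=o(n)$. Both conclusions hold for the gaps of $X^*$ in Proposition 3, without restrictions on $u$ or $\ell$.*

**Close and Distant Rules** Under Assumption 2, let $g_\theta=\mathrm{sign}(r)\,d_\theta$. Then $x_\theta-x_{\theta'}=|r|(g_\theta-g_{\theta'})$, and $g_\theta-g_{\theta'}$ takes values in $\{-1,0,1\}$. Call two rules $\rho$-close if $P|g_\theta-g_{\theta'}|\le\rho$, and $\rho$-distant otherwise. Let $\Delta_\rho$ be the infimum of $\Delta(\theta)$ over rules $\rho$-distant from $\hat\theta$.

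**Lemma 7**
*Under Assumptions 1 and 2, for each $\rho>0$ there is $v_\rho>0$ such that $P(x_\theta-x_{\theta'})^2\ge v_\rho$ for all $\rho$-distant pairs. Moreover, $\limsup_nPr\{\Delta_\rho\le z\}\le C_\rho z$ for all $z\in(0,1]$.*

Let $\psi_N(\rho)$ be the probability that deleting the first of $N$ independent draws from $P$ changes the winner to a different, $\rho$-close rule. The last lemma rests on a stratified form of the identity linking leave-one-out stability to overfitting (see Bousquet and Elisseeff, 2002).

**Lemma 8**
*Under Assumption 2(i), for each $\gamma>0$ there are $\rho>0$ and $C_\gamma$, depending only on $\gamma$ and $V$, such that $N\psi_N(\rho)\le\gamma\sqrt N+C_\gamma$ for all $N$.*

We use one standard maximal inequality (Chernozhukov, Chetverikov, and Kato, 2014, Corollary 5.1). Consider a countable class of functions bounded by 2, whose $L^2(Q)$ covering numbers at radius $z\le2$ are at most $(A/z)^v$ for every probability measure $Q$. If $\sup_fPf^2\le\delta^2\le4$, then for $C=C(A,v)$,
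$$E\sup_f\sqrt N\,|(\mathbb P_N-P)f|\le C\Big(\delta\sqrt{\log(C/\delta)}+N^{-1/2}\log(C/\delta)\Big).\tag{5}$$
VC classes have such covering numbers, with $(A,v)$ depending only on $V$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). Under Assumption 2, so do $\{x_\theta\}$, $\{y_\theta\}$, $\{y^2_\theta\}$ and $\{g_\theta\}$, since their increments are bounded by $2|d_\theta-d_{\theta'}|$.

## D Proofs for Auxiliary Lemmas

**Proof of Lemma 1** Let $J(T,a)=\int_0^ae^{Tt-t^2/2}dt$, so that $M=J(T,a)+J(-T,c)$ and $F=J(T,a)/M$. Consider sequences with $d_1(Z,Z')\to0$ and $\delta\to0$. We pass to subsequences freely.

Suppose first that $T(a\wedge1)$ is bounded above. For $\nu=a\wedge(1+|T|)^{-1}$,
$$J(T,a)/\nu=\int_0^{a/\nu}\exp(T\nu z-\nu^2z^2/2)\,dz .$$
We may assume that $\nu$, $T\nu$ and $\nu/a$ converge. Then $T'\nu$ and $\nu/a'$ have the same limits as $T\nu$ and $\nu/a$.

If $\nu/a$ has a positive limit, the domains of integration are bounded. If $\nu/a\to0$, then eventually $\nu=(1+|T|)^{-1}$, and $a(1+|T|)\to\infty$, which forces $T$ to be bounded above. In that case either $\nu$ has a positive limit or $T\nu\to-1$.

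Dominated convergence applies in every case, and shows that $J(T,a)/\nu$ and $J(T',a')/\nu$ have the same limit. This limit is positive because $a/\nu\ge1$. Dominated convergence also shows that the region $z>\min\{(1-\delta)a/\nu,1/\delta\}$ contributes $o(1)$. Applying the same reasoning to $J(-T,c)$ proves (b) and (c).

For (a), it remains by symmetry to consider $T(a\wedge1)\to\infty$. Then $J(T,a)\ge e^{-1/2}(e^{T(a\wedge1)}-1)/T$ and $J(-T,c)\le1/T$, so $F(Z)\to1$. Since $T'(a'\wedge1)\to\infty$ as well, $F(Z')\to1$.

For (d), let $z_0$ be the point of $[T-a,T+c]$ nearest zero, so $|z_0|\le|T|$. This interval contains a subinterval of length $\min\{a/2,(1+|T|)^{-1}\}$ adjacent to $z_0$. On it, the normal density is at least a constant multiple of its value at $z_0$. □

**Proof of Lemma 2** In nondegenerate samples, $\hat\mu_\alpha\ge\mu_{Y,n}(\hat\theta)$ if and only if $F(Z)\ge1-\alpha$. Degenerate samples have vanishing probability: they have $T=0$, while the conditional density of $T^*$ is $O_p(1/s_n)$ by Lemma 1(d).

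The variable $F(Z^*)$ is uniform and independent of $\theta^*$. For $\delta>0$, let $\mathcal E$ be the event that $\hat\theta\ne\theta^*$, or $|F(Z)-F(Z^*)|>\delta$, or the sample is degenerate. The summand in (2) is at most
$$\delta Pr\{\theta^*=\theta\}+Pr\{\mathcal E,\hat\theta=\theta\}+Pr\{\mathcal E,\theta^*=\theta\}.$$
The sum is therefore at most $\delta+2Pr\{\mathcal E\}$, and $Pr\{\mathcal E\}\to0$ by Lemma 1(a).

The density bound also gives $s_n/|q^*\pm T^*|=O_p(1)$. Hence $(q\pm T)/(q^*\pm T^*)\to_p1$, and $1\{|T|\le q\}=1\{|T^*|\le q^*\}$ with probability tending to one. Where both indicators equal one, Lemma 1(a) shows that the two hybrid pivots differ by $o_p(1)$. The starred hybrid pivot is uniform given $\theta^*$ and $|T^*|\le q^*$. Repeating the preceding bound, with the indicator appended to the winner's label, proves (3). □

**Proof of Lemma 3** Fix $\theta$, and delete using $h_\theta$ regardless of which candidate wins. The remaining sample $\mathbf W^{h_\theta}$ has size $\mathrm{Binomial}(n,1-\varepsilon)$. Given its size, it consists of independent draws from $(1+h_\theta)P$. Its density relative to the law of $\mathbf W^0$ is thus $\prod_i(1+h_\theta(w_i))$.

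The left side of the claimed inequality equals
$$\sum_\theta E\big[G(\mathbf W^{h_\theta})\,1\{\hat\theta(\mathbf W^{h_\theta})=\theta\}\,1\{\hat\theta=\theta\}\big].$$
Drop the last indicator, change measure in each term, and sum. □

**Proof of Lemma 4** Let $B_i$ indicate deletion. For a function $f$ with $|f|\le2$, let $e(f)=n^{-1/2}\sum_i(p_i-B_i)f(W_i)$. Since $\sum_ip_i\le C\sqrt n$, there are $O_p(\sqrt n)$ deletions, and $\sup_f|e(f)|=O_p(1)$. Using $e^z\le1+z+z^2$ for $|z|\le1$ gives $E[\exp(\pm n^{1/4}e(f))\mid\mathbf W,t]\le C$. Thus
$$Pr\{|e(f)|\ge z\mid\mathbf W,t\}\le C\exp(-n^{1/4}z).\tag{6}$$
The deletions change the relative sample size, and all sample moments of the bounded scores, by $O_p(n^{-1/2})$ uniformly. By (4), $1/\hat\sigma=O_p(1)$. Hence $\hat\sigma'-\hat\sigma$ and $\sup_\theta|b'(\theta)-b(\theta)|$ are $O_p(n^{-1/2})$.

(a) Let $D_\theta=x_{\hat\theta}-x_\theta$. Since $\mathbb P_n(\zeta D_\theta)=\hat\sigma b(\theta)+\mathbb P_n\zeta\cdot\mathbb P_nD_\theta$, (4) gives, uniformly in $\theta$,
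$$n^{-1/2}\sum_i(1-B_i)D_\theta(W_i)=(1-\varepsilon)\big(\Delta(\theta)+tb(\theta)\big)+o_p(n^{-1/4})+e(D_\theta).\tag{7}$$
Assumption 3 implies $n^{1/4}\inf_{\theta\ne\hat\theta}(\Delta(\theta)+\eta_n)\to_p\infty$, so only $e(D_\theta)$ remains to be controlled.

By (6), a union bound and Assumption 3, with probability tending to one $|e(D_\theta)|\le\delta(\Delta(\theta)+\eta_n)$ for all competitors with $\Delta(\theta)\le1/\delta$. For all other competitors, $|e(D_\theta)|/\Delta(\theta)\le\delta\sup_f|e(f)|$. Since $\delta$ is arbitrary, (a) follows.

(b) By (4), $T=o_p(n^{1/4})$. Using (4) and (6),
$$n^{-1/2}\sum_i(1-B_i)\zeta(W_i)=(1-\varepsilon)\big(\hat\sigma T+t\,\mathbb P_n\zeta^2/\sigma\big)+e(\zeta)=\hat\sigma(T+t)+O_p(n^{-1/4}).$$
Renormalizing gives (b).

(c) Expand the logarithm and use the last display:
$$\log\Lambda_t(\mathbf W^t)=t(\hat\sigma/\sigma)(T+t)-t^2/2+o_p(1).$$
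The claim follows because $T(\hat\sigma/\sigma-1)=o_p(1)$.

(d) Center and normalize $(y_\theta(W_i))_{i\le n}$ to a unit vector $v_\theta$. Then $\hat q$ is the $1-\beta$ quantile of $\sup_\theta|\langle\xi,v_\theta\rangle|$ for $\xi\sim N(0,I_n)$. The corresponding vectors for $\mathbf W^t$, padded with zeros, are uniformly within $O_p(n^{-1/4})$ of the $v_\theta$.

By a union bound, the two suprema differ by $O_p(n^{-1/4})\sqrt{\log(nN_n)}$ outside a set of $\xi$-probability $2/n$. By the Gaussian isoperimetric inequality, the quantile function $Q$ of a 1-Lipschitz function of $\xi$ satisfies $|Q(u')-Q(u)|\le|\Phi^{-1}(u')-\Phi^{-1}(u)|$. The exceptional set therefore moves the quantile by only $O(1/n)$. □

**Proof of Lemma 5** Fix $\delta\in(0,1)$ and $L=1/\delta$. Let $\mathcal A=\{|\tau|\le L,\ \tau\in(1-\delta)I\}$, and set $\mathbf W^\tau=\mathbf W^0$ when $|\tau|>L$. By condition 1 and Lemma 1(c), $\gamma(\delta)=\limsup_nPr\{\mathcal A^c\}$ tends to zero with $\delta$. The next two paragraphs apply on $\mathcal A$, outside events of vanishing probability.

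By condition 2, $\mathbf W^\tau$ has winner $\hat\theta$. Let $Z'$ be its state and $\tilde Z=Z'\oplus(-\tau)$. The interval of $\tilde Z$ consists of the $t$ for which
$$\big(\Delta'(\theta)+\eta_n-\tau b'(\theta)\big)+t\,b'(\theta)\ge0\quad\text{for all }\theta\ne\hat\theta.$$
By Lemma 4(a), the intercepts are $(1+o_p(1))(\Delta+\eta_n)$ and the slopes are $b+o_p(1)(\Delta+\eta_n)$, uniformly in $\theta$. The formulas for $1/a$ and $1/c$ after (1), Lemma 4(b) and condition 3 then give $d_{s_n}(\tilde Z,Z)\to_p0$. Because $a+\tau\ge\delta a$, $c-\tau\ge\delta c$ and $|\tau|\le L$, we may shift both states by $\tau$. Together with the same argument at $t=0$, this yields
$$d_{s_n}\big(Z(\mathbf W^\tau),Z\oplus\tau\big)\to_p0,\qquad d_{s_n}\big(Z(\mathbf W^0),Z\big)\to_p0.\tag{8}$$
The second limit does not require $\mathcal A$.

By definition, $f_{Z'}(-\tau)=1/M(\tilde Z)$. By Lemma 4(c), $f_Z(\tau)\Lambda_\tau(\mathbf W^\tau)=(1+o_p(1))/M(Z)$. By Lemma 1(b), the ratio of these two quantities tends to one.

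Consequently the event
$$\mathcal G=\mathcal A\cap\big\{\hat\theta(\mathbf W^\tau)=\hat\theta,\ \ f_Z(\tau)\Lambda_\tau(\mathbf W^\tau)\le(1+\delta)f_{Z(\mathbf W^\tau)}(-\tau)\big\}$$
has probability at least $1-\gamma(\delta)-o(1)$. For any measurable set $B$ of samples, Lemma 3 gives
$$\begin{aligned}
Pr\{\mathbf W^\tau\in B,\ \mathcal G\}
&\le(1+\delta)\int_{-L}^LE\left[1\{\mathbf W^t\in B,\ \hat\theta(\mathbf W^t)=\hat\theta\}\frac{f_{Z(\mathbf W^t)}(-t)}{\Lambda_t(\mathbf W^t)}\right]dt\\
&\le(1+\delta)\,E\left[1\{\mathbf W^0\in B\}\int f_{Z(\mathbf W^0)}(-t)\,dt\right]\\
&=(1+\delta)Pr\{\mathbf W^0\in B\}.
\end{aligned}$$
The laws of $\mathbf W^\tau$ and $\mathbf W^0$ are thus within $\delta+\gamma(\delta)+o(1)$ in total variation.

Take a second copy $(\mathbf W_1,\tau_1,\mathbf W_1^{\tau_1})$ of $(\mathbf W,\tau,\mathbf W^\tau)$. Couple the winner and state of $\mathbf W_1^{\tau_1}$ maximally with those of $\mathbf W^0$. Set $\theta^*=\hat\theta(\mathbf W_1)$ and $Z^*=Z(\mathbf W_1)\oplus\tau_1$. This pair satisfies condition 2 of Lemma 2 exactly. By (8) and the triangle inequality,
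$$Pr\{\hat\theta\ne\theta^*\text{ or }d_{s_n}(Z,Z^*)>\delta\}\le\delta+2\gamma(\delta)+o(1).$$
Let $\delta$ tend to zero sufficiently slowly and apply Lemma 2. □

**Proof of Lemma 6** Let $\pi_\theta\propto e^{uX_n(\theta)}$ be probability weights. Then
$$1-\sum_\theta\pi_\theta^2\ge1-\pi_{\hat\theta}=S_u/(1+S_u).$$
Fix $i$ and put $\xi_\theta=x_\theta(W_i)-Px_\theta$. For $v\in[0,1]$, let $\pi^v_\theta\propto\pi_\theta\exp\{-(1-v)u\xi_\theta/\sqrt n\}$. The weights $\pi^0$ are independent of $W_i$, and any two of the weights $\pi^v_\theta$ for a given $\theta$ are within a factor $e^4$ of each other. Moreover,
$$\frac{d}{dv}\sum_\theta\pi^v_\theta\xi_\theta=\frac{u}{2\sqrt n}\sum_{\theta\ne\theta'}\pi^v_\theta\pi^v_{\theta'}(\xi_\theta-\xi_{\theta'})^2 .$$
On the right, replace $\pi^v$ by $\pi^0$, take expectations using Assumption 4, and then replace $\pi^0$ by $\pi$. Since $E\sum_\theta\pi_\theta^0\xi_\theta=0$, integration over $v$ gives
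$$E\sum_\theta\pi_\theta\xi_\theta\ge\frac{u}{C\sqrt n}\,E\Big[1-\sum_\theta\pi_\theta^2\Big].$$
Sum over $i$ and divide by $\sqrt n$. The left side is then at most $E\max_\theta(X_n(\theta)-EX_n(\theta))\le C\sqrt\ell$, which proves the bound. The claim about the smallest gap follows by taking $u=K\sqrt\ell$ for large $K$.

For $X^*$, Gaussian integration by parts gives
$$E\sum_\theta\pi_\theta\big(X^*(\theta)-EX^*(\theta)\big)=\frac u2E\sum_{\theta\ne\theta'}\pi_\theta\pi_{\theta'}\mathrm{Var}\big(X^*(\theta)-X^*(\theta')\big),$$
and the same conclusions follow. □

**Proof of Lemma 7** Choose $z_0$ with $P\{0<|r|<z_0\}\le\rho/2$ for all $P$. The first claim holds with $v_\rho=z_0^2\rho/2$.

By (5), $|P(x_{\hat\theta}-x_\theta)|=o_p(1)$ uniformly over rules with $\Delta(\theta)\le1$. It thus suffices to bound the probability of the event $\mathcal B$ that some $\theta$ has $\Delta(\theta)\le z$ and $\mathrm{Var}_P(x_{\hat\theta}-x_\theta)\ge v_\rho/2$.

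Draw $k$ further observations, and let
$$\xi_j(\theta)=\sum_{i\le j}\big(x_\theta(W_i)-Px_\theta\big),\qquad R_j=\sup_\theta\{nPx_\theta+\xi_j(\theta)\}.$$
Given the unordered sample of size $n+k$, the conditional mean of $\xi_n$ is $\frac{n}{n+k}\xi_{n+k}$. Jensen's inequality and (5) therefore give
$$E[R_{n+k}-R_n]\le\frac{k}{n+k}E\sup_\theta|\xi_{n+k}(\theta)|\le\frac{Ck}{\sqrt n}.$$

Keeping the rule $\hat\theta$ shows that $E[R_{n+k}-R_n\mid\mathbf W]\ge0$. On $\mathcal B$, let $\theta$ be the first qualifying rule, and let $A$ be the centered sum of $x_\theta-x_{\hat\theta}$ over the new observations. Choosing the better of the two rules gives
$$E[R_{n+k}-R_n\mid\mathbf W]\ge E[(A-z\sqrt n)_+\mid\mathbf W]\ge c_\rho\sqrt k-z\sqrt n$$
for some $c_\rho>0$. The last step uses $2E[A_+]=E|A|\ge(EA^2)^{3/2}/(EA^4)^{1/2}$, conditional on $\mathbf W$. Taking $k=\lceil4z^2n/c_\rho^2\rceil$ yields $Pr\{\mathcal B\}\le C_\rho z+o(1)$. □

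**Proof of Lemma 8** For small $\delta$, choose an $L^2(P)$ $\delta$-net of $\{g_\theta\}$ with at most $N_\delta$ members, where $N_\delta$ depends only on $\delta$ and $V$. Its members partition the sample space into at most $3^{N_\delta}$ cells. Set $\rho=\delta^23^{-N_\delta}/2$, and merge all cells of mass below $2\rho$ into a cell of largest mass. The merged mass is at most $\delta^2$, and every resulting cell has mass at least $2\rho$.

Let $\Pi$ replace a function by its $P$-average on each cell. Since $\Pi$ is an orthogonal projection, $\|g_\theta-\Pi g_\theta\|_{L^2(P)}\le3\delta$. For any $Q$, Jensen's inequality gives $Q(\Pi f)^2\le Q\Pi(f^2)$, and $Q\Pi$ is a probability measure. The class $\{g_\theta-\Pi g_\theta\}$ therefore satisfies the covering condition for (5), with constants depending only on $V$.

Let $\theta^+$ and $\theta^-$ be the winners with and without $W_1$, and let $D=g_{\theta^+}-g_{\theta^-}$. Suppose they differ. Each is weakly better than the other in its own sample, and the fixed tie-breaking order makes at least one comparison strict. Hence $x_{\theta^+}(W_1)>x_{\theta^-}(W_1)$, so $D(W_1)=1$.

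We always have $|\Pi D|\le1$, and $|\Pi D|\le1/2$ if the two rules are $\rho$-close. Thus
$$\tfrac12\psi_N(\rho)\le E[(D-\Pi D)(W_1)].$$
The term involving $\theta^-$ has mean zero, because $\theta^-$ is independent of $W_1$. By exchangeability, the other term is $E[\mathbb P_N(g_{\theta^+}-\Pi g_{\theta^+})]$. Inequality (5) now gives
$$N\psi_N(\rho)\le C\delta\sqrt{N\log(C/\delta)}+C\log(C/\delta).$$
Choose $\delta$ small enough. □

## E Proofs for Uniformity Results

**Proof of Proposition 1** By (5), condition (4) holds, $T=O_p(1)$, and $1/\inf_\theta\widehat\Sigma_Y(\theta)=O_p(1)$. By Sauer's lemma, the rules produce at most $(n+1)^V$ distinct assignments in the sample. Hence Assumption 3 holds, and Lemma 4(d) gives $\hat q'-\hat q=o_p(1)$. To apply Lemma 5 with $s_n=1$, it remains to verify its condition 2 and to show that $1/a+1/c=O_p(1)$.

Fix $L$ and a nonrandom $t\in[-L,L]$. We delete observations one at a time. For independent uniform variables $U_i$, say that observation $i$ is present at time $v\in[0,1]$ if $U_i>vp_i$. The sample at time one is $\mathbf W^t$. If its winner differs from $\hat\theta$, some deletion causes a first switch away from $\hat\theta$.

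*Switches to close rules.* For each fixed $\theta$, run the deletion process with tilt $h_\theta$. Let $N_\theta$ count the deletions with the following two properties:

- Just before the deletion, $\theta$ wins, and the sum of $\zeta_\theta$ over the present observations is at most $K\sqrt n$ in absolute value.
- Just after the deletion, a different, $\rho$-close rule wins.

At time $v$, a present observation is deleted at rate $p_i/(1-vp_i)\le4\varepsilon$. The number present is $\mathrm{Binomial}(n,1-v\varepsilon)$, whatever the value of $\theta$. Given that number, the present observations are independent draws from $(1+v'h_\theta)P$, where $v'=v(1-\varepsilon)/(1-v\varepsilon)\le1$. Under the bound on the sum of $\zeta_\theta$, their likelihood ratio relative to draws from $P$ is at most $e^{LK\sqrt\lambda}$.

Change measure to $P$, sum over the disjoint events that $\theta$ wins, and integrate over $v$. This gives
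$$\sum_\theta E[N_\theta]\le4\varepsilon e^{LK\sqrt\lambda}\max_{N\le n}N\psi_N(\rho).$$
In the actual process, the sum of $\zeta$ over the present observations is $O_p(\sqrt n)$ uniformly in $v$, because $T=O_p(1)$ and there are $O_p(\sqrt n)$ deletions. Take $K$ large, and then take $\gamma$ small in Lemma 8. Since $\varepsilon\sqrt n$ is constant,
$$\lim_{\rho\to0}\ \sup_{|t|\le L}\ \limsup_{n\to\infty}Pr\{\text{there is a first switch, to a }\rho\text{-close rule}\}=0.\tag{9}$$

*Switches to distant rules.* Let $\Delta^v(\theta)$ be $n^{-1/2}$ times the sum of $x_{\hat\theta}-x_\theta$ over the observations present at time $v$. Bound (6) also holds with deletion probabilities $vp_i$. Apply it to all distinct assignments and all $v$ in a grid of mesh $1/\lceil n^{1/4}\rceil$. Applied to $f=1$, it also shows that the largest number of deletions in a grid interval is $o_p(\sqrt n)$. As in (7), we obtain, uniformly in $v$ and $\theta$,
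$$\Delta^v(\theta)=(1-v\varepsilon)\Delta(\theta)+v(1-\varepsilon)\,t\,b(\theta)+o_p(1).$$

A first switch to a $\rho$-distant rule $\theta$ requires $\Delta^v(\theta)\le0$ for some $v$. Since $|b|\le2$, it therefore requires
$$\Delta_\rho\le2|t|+o_p(1).\tag{10}$$
If in addition $t\in(1-\delta)I$, then $tb(\theta)\ge-(1-\delta)(\Delta(\theta)+\eta_n)$. The switch then requires $(\delta-\varepsilon)\Delta_\rho\le\eta_n+o_p(1)$, which has vanishing probability by Lemma 7. Combining this with (9), for every fixed $t\in[-L,L]$,
$$Pr\{t\in(1-\delta)I,\ \hat\theta(\mathbf W^t)\ne\hat\theta\}\to0.\tag{11}$$

*The truncation bounds.* If $t\notin2I$, some competitor has $tb(\theta)<-2(\Delta(\theta)+\eta_n)$. By Lemma 4(a), it beats $\hat\theta$ in $\mathbf W^t$, outside an event of vanishing probability. Thus
$$Pr\{t\notin2I\}\le Pr\{\hat\theta(\mathbf W^t)\ne\hat\theta\}+o(1).\tag{12}$$
Take $L=1$. By (9), (10) and Lemma 7, the limit superior of the right side tends to zero as $t\to0$. Hence $1/a+1/c=O_p(1)$.

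Lemma 1(d) now gives $\sup_tf_Z(t)=O_p(1)$. Integrating (11) over $t\in[-L,L]$, and also using (11) at $t=0$, verifies condition 2 of Lemma 5. This proves part 1.

For part 2, suppose $a,c\ge a_0>0$. Then $F(T,a_0,\infty)\le F(T,a,c)\le F(T,\infty,a_0)$, so the solution of $F(T,a,c)=1-\alpha$ is bounded in terms of $a_0$ and $\alpha$.

For part 3, the diameter condition, (5) and the first claim of Lemma 7 imply $\Delta_\rho\to_p\infty$ for each $\rho$. By (9), (10) and (12), $Pr\{t\notin2I\}\to0$ for every fixed $t$. Thus $a,c\to_p\infty$, and the claim follows. □

**Proof of Proposition 2** Assumption 3 implies $n^{1/4}\inf_{\theta\ne\hat\theta}\Delta(\theta)\to_p\infty$. We first deduce (4).

Let $f_\theta$ be any family with $Pf_\theta=0$ and $|f_\theta|\le1$. Use tilted deletion with $\varepsilon=Kn^{-3/4}$ and $h_\theta=-\varepsilon f_\theta$. There are $O_p(n^{1/4})$ deletions, so the winner is unchanged with probability tending to one. On the event $\{\mathbb P_nf_{\hat\theta}>\delta n^{-1/4}\}$, the remaining sum of $f_{\hat\theta}$ exceeds $\delta n^{3/4}/2$, outside an event of vanishing probability. In that case $\Lambda(\mathbf W^h)\le e^{-K\delta/2}$.

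Lemma 3 with $G=1\{\Lambda\le e^{-K\delta/2}\}$ gives
$$\limsup_nPr\{\mathbb P_nf_{\hat\theta}>\delta n^{-1/4}\}\le e^{-K\delta/2}.$$
Let $K\to\infty$. Taking $f_\theta=\pm\zeta_\theta/2$ and $f_\theta=\pm(\zeta_\theta^2-\sigma_\theta^2)/4$ proves (4).

We now verify the conditions of Lemma 5. We have $|T|+1/a+1/c=o_p(n^{1/4})$, so condition 3 holds if $n^{1/4}s_n$ diverges slowly enough. For any possibly random $t\in(1-\delta)I\cap[-L,L]$, Lemma 4(a) gives $\Delta'(\theta)\ge(\delta-o_p(1))\Delta(\theta)$ uniformly. The winner is thus retained, which verifies condition 2.

For condition 1, take $L=1$ and draw $t$ uniformly from $[-(a\wedge1)/2,-(a\wedge1)/4]$. Its conditional density is at most $2/|t|$, and $t\in I/2$. Let $K\ge10$. On $\{T(a\wedge1)>K\}$, outside an event of vanishing probability, Lemma 4 shows that the winner is retained and
$$|t|T'\ge K/5,\qquad \Lambda_t(\mathbf W^t)\le2e^{-|t|T'}.$$
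For each $t$, apply Lemma 3 to the indicator of these two inequalities. With $T^0$ the first coordinate of $Z(\mathbf W^0)$,
$$\begin{aligned}
Pr\{T(a\wedge1)>K\}&\le E\int_{-1/2}^0\frac4{|t|}e^{-|t|T^0}1\{|t|T^0\ge K/5\}\,dt+o(1)\\
&\le4\int_{K/5}^\infty\frac{e^{-z}}z\,dz+o(1).
\end{aligned}$$
The integral vanishes as $K\to\infty$. The argument for $-T(c\wedge1)$ is symmetric. □

**Proof of Corollary 1** If $\ell=o(\sqrt n)$, Lemma 6 with $u=\delta n^{1/4}$ verifies Assumption 3, so Proposition 2 applies.

For $\hat q$, only condition 3 of Lemma 5 needs another check. Take $s_n=\ell^{-1/2}$. Hoeffding's inequality gives $T=O_p(\sqrt\ell)$ and $1/\inf_\theta\widehat\Sigma_Y(\theta)=O_p(1)$. Lemma 6 gives $1/a+1/c=O_p(\sqrt\ell)$. If $\ell=o(n^{1/4})$, Lemma 4(d) gives $\hat q'-\hat q=o_p(s_n)$. □

**Proof of Proposition 3** Compute $(\theta^*,Z^*)$ from $(X^*,Y^*,\Sigma,q_n(P))$, taking $q=q_n(P)=1$ if only (2) is at issue. Given $\theta^*$ and the residual from the regression of $X^*$ on $Y^*(\theta^*)$, the endpoints $T^*-a^*$ and $T^*+c^*$ are fixed, and $T^*$ is standard normal truncated to the interval between them (Lee et al., 2016, Section 5). This verifies condition 2 of Lemma 2.

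Take $s_n=\ell^{-1/2}$. We have $T^*=O_p(\sqrt\ell)$, and Lemma 6 gives $1/\min_{\theta\ne\theta^*}\Delta^*(\theta)=O_p(\sqrt\ell)$. The assumed rates then imply $\hat\theta=\theta^*$ with probability tending to one. They also imply $T-T^*=o_p(s_n)$ and, uniformly over competitors, $\Delta/\Delta^*\to_p1$ and $(b-b^*)/\Delta^*\to_p0$. Hence $d_{s_n}(Z,Z^*)\to_p0$, and Lemma 2 applies. □

**Proof of Proposition 4** *Part 1.* Let $W=(U,R)$, where $U$ is uniform on $[0,1]$ and $R$ is an independent fair sign. For rational $\theta\in[0,1]$, set
$$x_\theta=y_\theta=R\,(2\cdot1\{U\le\theta\}-1).$$
After sorting by $U$, maximizing $X_n$ amounts to maximizing a simple random walk of length $n$. Inserting the steps $(-1,+1)$ just after the first maximum maps walks of length $n-2$ injectively to walks of length $n$ with a tied maximum. A tie therefore has probability at least $1/4$.

If $\theta$ and $\hat\theta$ disagree on $k$ observations, then
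$$\hat\sigma b(\theta)=2k/n-\mathbb P_ny_{\hat\theta}\cdot\mathbb P_n(x_{\hat\theta}-x_\theta)\ge0.$$
The inequality is strict for a tied rule with $k\ge1$. On a tie, therefore, $\hat\sigma>0$, $a=0$ and $c=\infty$. Thus $F(T(\mu),a,c)=0$ for every $\mu$.

*Part 2.* Let $\phi$ be the angle between $\theta$ and $\hat\theta$. The sample covariance of $W$ is $I_2/2+O_p(n^{-1/2})$. Hence, uniformly in $\theta$,
$$\Delta(\theta)=\hat\sigma T(1-\cos\phi),\qquad b(\theta)=\hat\sigma(1-\cos\phi)+O_p(n^{-1/2}).$$
Since $\eta_n\to0$ and $\sqrt n\eta_n\to\infty$, (1) gives $a-T\to_p0$ and $c\to_p\infty$. Thus $F(Z)=2\Phi(T)-1+o_p(1)$. The claim follows from $T^2\to_d\chi^2_2$.

*Part 3.* Let $\omega=(\log|\Theta|/n)^{1/2}$, so that $\sqrt n\omega^2\to\kappa$. Each observation contains independent fair signs $A_\theta,B_\theta$ for all $\theta$. Set
$$x_\theta=(A_\theta+B_\theta)/2,\qquad y_\theta=A_\theta B_\theta-2\omega x_\theta .$$
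All means are zero. For large $n$, Assumptions 1 and 4 hold after dividing $y_\theta$ by 3, which leaves the pivot unchanged. Binomial moderate deviations give $\log Pr\{\mathbb P_nx_\theta\ge z\omega\}=-(1+o(1))z^2\log|\Theta|$ for fixed $z>0$. By independence, $\mathbb P_nx_{\hat\theta}/\omega\to_p1$.

Condition on $X_n$. The candidates remain independent, and each one's positive signs occupy a uniformly random subset, of given size, of its $2n$ positions. Omit the subscript for the winner. Then $\mathbb P_nA-\mathbb P_nB=O_p(n^{-1/2})$, so $\sqrt n\,\mathbb P_nA\cdot\mathbb P_nB\to_p\kappa$. Given these two means, the number of observations with $A=B=1$ is hypergeometric. The hypergeometric central limit theorem gives
$$\sqrt n\,\big(\mathbb P_n(AB)-\mathbb P_nA\cdot\mathbb P_nB\big)\to_dN(0,1).$$
Since $2\omega\sqrt n\,\mathbb P_nx\to_p2\kappa$ and $\hat\sigma\to_p1$, we obtain $T\to_dN(-\kappa,1)$.

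It remains to show that the truncation disappears. The identities $xAB=x$ and $x^2=(1+AB)/2$ give
$$\widehat\Sigma_{XY}(\hat\theta,\hat\theta)=(1+o_p(1))\,\mathbb P_nx-(1+o_p(1))\,\omega=o_p(n^{-1/4}).$$
By Lemma 6, this is negligible relative to the smallest gap.

For $\theta\ne\hat\theta$, $n\widehat\Sigma_{XY}(\theta,\hat\theta)$ is the sum of $y(W_i)-\mathbb P_ny$ over the positions of $\theta$'s positive signs. Condition also on the winner's signs. Hoeffding's (1963) inequality for sampling without replacement bounds the conditional probability that $|\widehat\Sigma_{XY}(\theta,\hat\theta)|\ge z$ by $2e^{-nz^2/36}\le Ce^{-\sqrt nz}$.

Set $z=\delta\Delta(\theta)$ and sum over competitors. The sum is $CS_{\delta\sqrt n}$, which tends to zero in probability by Lemma 6 for each $\delta\in(0,1]$. Thus $\sup_{\theta\ne\hat\theta}|b(\theta)|/\Delta(\theta)\to_p0$, so $a,c\to_p\infty$ and $F(Z)=\Phi(T)+o_p(1)$. The claim follows. □

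## References

Andrews, I., T. Kitagawa, and A. McCloskey (2024). Inference on winners. *Quarterly Journal of Economics 139*(1), 305–358. Online appendix dated June 26, 2023.

Bakshi, S., L. Gao, Z. Gao, and S. Panigrahi (2026). Flexible inference for winners with conditional validity. arXiv:2607.18545.

Belloni, A., E. X. Fang, and S. Shen (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

Bousquet, O. and A. Elisseeff (2002). Stability and generalization. *Journal of Machine Learning Research 2*, 499–526.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Chernozhukov, V., D. Chetverikov, and K. Kato (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics 42*(4), 1564–1597.

Chernozhukov, V., D. Chetverikov, and K. Kato (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. *Stochastic Processes and their Applications 126*(12), 3632–3651.

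Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica 86*(2), 591–616.

Lee, J. D., D. L. Sun, Y. Sun, and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. *Annals of Statistics 44*(3), 907–927.

Shi, K. and R. F. Barber (2026). Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.

Taylor, J. E., J. R. Loftus, and R. J. Tibshirani (2016). Inference in adaptive regression via the Kac–Rice formula. *Annals of Statistics 44*(2), 743–770.

Tian, X. and J. Taylor (2017). Asymptotics of selective inference. *Scandinavian Journal of Statistics 44*(2), 480–499.

Tibshirani, R. J., A. Rinaldo, R. Tibshirani, and L. Wasserman (2018). Uniform asymptotic inference and the bootstrap after model selection. *Annals of Statistics 46*(3), 1255–1287.

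van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Zrnic, T. and W. Fithian (2025). A flexible defense against the winner's curse. *Annals of Statistics 53*.
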